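\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{On the Choice of Distance in Vickrey-Nearest\\ Core-Selecting Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several spectrum auctions have charged the minimum revenue core prices that are nearest to the Vickrey prices in Euclidean distance. Abhishek and Hajek conjectured that under Euclidean projection a winner's price rises no faster than her bid, and proved this for the center of a star network. This paper asks what the best choice of distance can achieve, with single-parameter buyers and $w$ winners. For every even square $w$, a ring network is constructed in which all symmetric, strictly convex, nondecreasing distances select the same prices, and one price rises by $(1+\sqrt w)/4$ times the increase in the bid. For even squares $w\ge16$ this bound is exact: Euclidean projection onto the minimum revenue core never does worse. Giving the winners fixed unequal weights in an $\ell_q$ norm, $1<q<\infty$, does not lower the bound. For every unweighted $\ell_q$ norm with $1<q<\infty$ and $q\ne2$, the worst-case rate is $w^{(1/2+o(1))w}$.
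\end{abstract}

\section{Introduction}
When items are complements, Vickrey prices can be so low that the losing buyers have offered more than the winners pay. A core-selecting auction \cite{DM} removes this objection by adding surcharges to the Vickrey prices. Many vectors of surcharges will do, and the usual approach is to take the smallest, as measured by some distance. Day and Raghavan \cite{DR} minimize the largest surcharge over the \emph{minimum revenue core} (MRC). Day and Cramton \cite{DC} minimize the Euclidean norm over the MRC; we call this the \emph{MRC quadratic rule}. Weighted norms have also been used in practice \cite{AB}. Different distances were compared for exchanges in \cite{PKE}, and hundreds of core-selecting rules were compared numerically in \cite{BLS}.

Following Erdil and Klemperer \cite{EK}, Abhishek and Hajek \cite{AH} judge a rule by its \emph{marginal incentive to deviate} (MID), the rate at which a winner's price rises with her own bid. They prove that Euclidean projection, onto the core or the MRC, gives the central buyer of a star network an MID of at most one, and they conjecture this bound for all markets. They also prove that every core-selecting rule has worst-case MID at least $1-1/w$ with $w$ winners. Later work has mostly concerned the sign of the rate. Bosshard, Wang and Seuken \cite{BWS} show that it can be negative under the MRC quadratic rule, and Fritsch et al.\ \cite{F} give conditions that exclude this. We know of no published lower bound above $1-1/w$ that holds regardless of the distance.

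This paper treats the distance as a design variable and minimizes the worst-case MID over it. Buyers are single-parameter throughout. Let
\[
\kappa_w=(1+\sqrt w)/4 .
\]
Three things are proved; the classes of rules are defined in Section~\ref{sec:model}.
\begin{enumerate}
\item If $w$ is an even square, every rule whose surcharges are Lorenz undominated has worst-case MID at least $\kappa_w$. This covers all symmetric, strictly convex, nondecreasing distances, on the core or the MRC. For squares $w\ge9$, the same bound holds for a class of smooth distances that need not be symmetric.
\item The MRC quadratic rule has MID at most $\max\{1,\kappa_w\}$. It is therefore exactly optimal in both classes when $w\ge16$ is an even square. Among rules that minimize a smooth distance $\sum_i f(x_i)$ over the MRC, it is the only asymptotically optimal one. We compute the loss for every other $f$.
\item For every $\ell_q$ norm with $1<q<\infty$ and $q\neq2$, the worst-case MID is $w^{(1/2+o(1))w}$. The lower bound also holds for the rule of Day and Raghavan.
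\end{enumerate}
Thus the bound conjectured in \cite{AH} fails for every distance in these classes, yet the rule studied there is the best of its kind.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:ring} gives the ring network and the matching upper bound. Section~\ref{sec:general} treats asymmetric and non-Euclidean distances, and Section~\ref{sec:conc} discusses limitations.

\section{Model and Preliminaries}\label{sec:model}
The auction model is that of \cite{AH}. Each buyer $j$ bids $b_j$ for one bundle. A coalition is \emph{feasible} if its bundles are disjoint. Write $y(S)=\sum_{i\in S}y_i$, and let $\one_S$ be the indicator vector of $S$. The winners form a feasible coalition $W$ that maximizes $b(W)$. They are labeled $0,\dots,w-1$, and $\one=\one_W$. The Vickrey price of winner $i$ is
\begin{equation}\label{eq:v}
v_i=\max_{T\text{ feasible},\ i\notin T}b(T)-b(W-i).
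\end{equation}
The \emph{core} consists of the vectors $p\in\mathbb R^W$ with $p_i\le b_i$ for all $i\in W$ and
\begin{equation}\label{eq:core}
p(W\setminus T)\ge b(T\setminus W)\quad\text{for all feasible }T.
\end{equation}
The MRC is the part of the core on which $p(W)$ is least. Core vectors satisfy $p\ge v$, and $x=p-v$ is the vector of \emph{surcharges}.

Suppose one winner raises her bid by $\delta>0$, with $W$ and the other bids unchanged. The \emph{worst-case MID} of a rule, denoted by $\mu_w$, is the supremum of her price increase divided by $\delta$, over all such changes in all markets with $w$ winners. This is the quantity bounded in \cite[Section IV]{AH}. The winner who raises her bid is called buyer zero.

A \emph{distance} is a continuous, strictly convex, coordinatewise nondecreasing function $D$ on $\mathbb R_+^W$. It may depend on who wins which bundle, but not on the bid amounts or the losing buyers. Its \emph{core version} minimizes $D(p-v)$ over the core, and its \emph{MRC version} does so over the MRC. The $\ell_q$ norm, $1<q<\infty$, is represented by $D(x)=\sum_ix_i^q$. A distance is
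\begin{itemize}
\item \emph{symmetric} if it is invariant under permutations of $W$;
\item \emph{smooth} if it has a continuous, positive definite Hessian on the open orthant (its gradient there is then positive);
\item \emph{regular} if it is smooth and its partial derivatives are all equal at some point of the open orthant.
\end{itemize}
For example, $\sum_i\omega_ix_i^q$ is regular for all positive weights $\omega_i$ and $1<q<\infty$.

Let $\sigma_k(x)$ be the sum of the $k$ largest coordinates of $x$. Say that $x$ \emph{Lorenz dominates} $y$ if $\sigma_k(x)\le\sigma_k(y)$ for all $k$, with strict inequality for some $k$. A core-selecting rule is \emph{equitable} if its surcharges are never Lorenz dominated by those of another core vector.

Both versions of a symmetric distance are equitable. Indeed, if $x$ dominates $y$, then $x\le z$ for some convex combination $z$ of permutations of $y$ \cite{MOA}. Hence $D(x)\le D(z)\le D(y)$, and equality throughout would make $x$ a permutation of $y$. Also, by the case $k=w$, a core vector that dominates an MRC vector lies in the MRC. Another equitable rule minimizes the largest surcharge, then the second largest, and so on.

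All of our examples have the following form.

\begin{lemma}\label{lem:market}
Let the items be $0,\dots,w-1$, and let buyer $i\in W$ bid $b_i>0$ for item $i$ alone. Let further buyers bid amounts $C_S$ for various bundles $S$, with $0\le C_S<b(S)$. Then $W$ is the unique winning coalition, the core is given by $0\le p\le b$ and the constraints $p(S)\ge C_S$, and
\begin{equation}\label{eq:vS}
v_i=\max\Big\{0,\ \max_{S\ni i}\big(C_S-b(S-i)\big)\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
The total bid of a feasible coalition falls short of $b(W)$ by a sum of positive terms: $b(S)-C_S$ for each further buyer in it, and $b_i$ for each unsold item $i$. So $W$ is the unique optimum. The least shortfall of a coalition without buyer $i$ is the least of $b_i$ and the numbers $b(S)-C_S$ with $S\ni i$, which gives \eqref{eq:vS}. Each constraint \eqref{eq:core} is a sum of constraints $p(S)\ge C_S$ and $p_i\ge0$, and these are themselves instances of \eqref{eq:core}.
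\end{proof}

\section{Ring Network Setting}\label{sec:ring}
This section exhibits a market in which all equitable rules agree, and shows that the resulting bound is attained.

\subsection{Equitable payment rules and the MID}
Let $n\ge2$ be even. Divide $n^2$ items into groups $G_0,\dots,G_{n-1}$, where $G_0=\{0\}$ and every other group has $n+1$ items. Put $G_n=G_0$ and $R_j=G_j\cup G_{j+1}$. Buyer zero bids $4n+\theta$ for item zero, and each other item $i$ receives a bid of $4n$ from buyer $i$. For $0\le j\le n-1$ there are the following losing bids, each from a separate buyer:
\begin{itemize}
\item a bid of $3n|R_j|$ for $R_j$;
\item if $j$ is even, a bid of $2n-j$ for $\{i\}$, for each $i\in G_j$;
\item if $j$ is odd, a bid of $6n+1-j$ for $\{0,i\}$, for each $i\in G_j$.
\end{itemize}

\begin{prop}\label{prop:ring}
In the ring network, every equitable rule charges buyer zero $3n$ when $\theta=0$ and $4n+1$ when $\theta=4$. Consequently every equitable rule has $\mu_w\ge\kappa_w$ if $w$ is an even square, and $\mu_w>\kappa_w-\frac12$ for all $w\ge4$.
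\end{prop}

Raising the bid by the fraction $1/n$ thus raises the price by more than a third. For $n=4$, the bid goes from $16$ to $20$ and the price from $12$ to $17$.

The idea is that an even ring can be cut into adjacent pairs in two ways. One pairing determines the prices at $\theta=0$ and the other at $\theta=4$, through the next lemma. Lorenz dominant points with such a block structure are familiar from egalitarian solutions of convex games \cite{DuR}.

\begin{lemma}\label{lem:blocks}
Let $p^*$ be a core vector with surcharges $x^*$. Suppose $W$ is partitioned into blocks such that, for each block $B$, $x^*$ is constant on $B$ and $p^*$ minimizes $p(B)$ over the core. Then every equitable rule selects $p^*$.
\end{lemma}
\begin{proof}
Let $x$ be the surcharges of any core vector, and obtain $\bar x$ by averaging $x$ within each block. The hypotheses give $\bar x\ge x^*\ge0$. The vector $\bar x$ is an average of permutations of $x$, and $\sigma_k$ is convex, symmetric and nondecreasing. So
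\[
\sigma_k(x^*)\le\sigma_k(\bar x)\le\sigma_k(x)\quad\text{for all }k.
\]
If $\sigma_k(x^*)=\sigma_k(x)$ for all $k$, then $x$ is a permutation of $x^*$, and
\[
\|x^*\|_2^2=\|x\|_2^2=\|\bar x\|_2^2+\|x-\bar x\|_2^2 .
\]
This forces $x=\bar x=x^*$. Hence $x^*$ Lorenz dominates the surcharges of every other core vector.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ring}]
Lemma~\ref{lem:market} applies. In \eqref{eq:vS}, the bid for $R_j$ contributes at most $n(4-|R_j|)\le0$. The bid for $\{0,i\}$, with $i\in G_j$, contributes $2n+1-j\le2n$ to $v_0$ and $2n+1-j-\theta\ge0$ to $v_i$. Therefore, for $i\in G_j$ and $\theta\in\{0,4\}$,
\[
v_i=\begin{cases}2n-j,&j\text{ even},\\ 2n+1-j-\theta,&j\text{ odd}.\end{cases}
\]
Consider the following prices and their surcharges.
\begin{center}\footnotesize
\begin{tabular}{l|cc|cc}
&\multicolumn{2}{c|}{$\theta=0$}&\multicolumn{2}{c}{$\theta=4$}\\
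group $G_j$&$p_i$&$x_i$&$p_i$&$x_i$\\\hline
$j=0$&$3n$&$n$&$4n+1$&$2n+1$\\
$j$ odd&$3n$&$n+j-1$&$3n-1$&$n+j+2$\\
$j>0$ even&$3n$&$n+j$&$3n+1$&$n+j+1$
\end{tabular}
\end{center}
In both scenarios $p(R_j)=3n|R_j|$ for every $j$. Also $2n\le p_i\le b_i$ for all $i$, and $p_0+p_i\ge6n$ for $i\ne0$. So both vectors lie in their cores, and they minimize every $p(R_j)$ there.

When $\theta=0$, the surcharges are constant on each of $R_0,R_2,\dots,R_{n-2}$. When $\theta=4$, they are constant on each of $R_1,R_3,\dots,R_{n-1}$. Each list partitions $W$. By Lemma~\ref{lem:blocks}, every equitable rule selects the tabulated prices, so $\mu_{n^2}\ge(n+1)/4$.

For general $w\ge4$, take the largest even $n$ with $n^2\le w$, so that $n>\sqrt w-2$. Add $w-n^2$ buyers, each the only bidder for a new item. Give each of them price zero and a block of her own. The same argument gives $\mu_w\ge(n+1)/4>\kappa_w-\frac12$.
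\end{proof}

\subsection{A matching bound on the minimum revenue core}
Call $D(x)=\sum_if(x_i)$ \emph{separable} if $f$ is nondecreasing and continuously differentiable on $[0,\infty)$, and $f''$ is continuous and positive on $(0,\infty)$. Its \emph{curvature ratio} is
\[
\rho=\sup_{t>0}f''(t)\Big/\inf_{t>0}f''(t)\in[1,\infty].
\]

\begin{prop}\label{prop:upper}
The MRC version of a separable distance with $\rho<\infty$ satisfies
\[
\mu_w\le\max\Big\{1,\ \frac{\rho}{2(1+\sqrt\rho)}\,(1+\sqrt w)\Big\}.
\]
In particular, the MRC quadratic rule has $\mu_w\le\max\{1,\kappa_w\}$. For even squares $w\ge16$, it minimizes $\mu_w$ among all equitable rules, and the minimum is $\kappa_w$.
\end{prop}

The proof uses the observation, central to \cite{AH}, that $b_0$ enters the core only through the constraint $p_0\le b_0$. Suppose that raising $b_0$ by $\delta$ changes the prices from $p$ to $p'=p+d$ and the surcharges from $x$ to $x'$. By \eqref{eq:v}, each Vickrey price falls by an amount $e_i\in[0,\delta]$, so
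\begin{equation}\label{eq:e}
x'-x=d+e .
\end{equation}
Call $y\in\mathbb R^W$ a \emph{part} of $d$ if $y(S)$ lies weakly between $0$ and $d(S)$ for every $S\subseteq W$.

\begin{lemma}\label{lem:exchange}
Consider either version of a separable distance. If $d_0>\delta$, then every part $y$ of $d$ satisfies
\begin{equation}\label{eq:mono}
\sum_i\big(f'(x_i')-f'(x_i)\big)y_i\le0 .
\end{equation}
In the MRC version, also $y(W)=0$.
\end{lemma}
\begin{proof}
Both $p$ and $p'$ lie in the new core, and each of its constraints bounds a sum over a subset of $W$. So $p+ty$ and $p'-ty$ lie in the new core for $0\le t\le1$. Since $p_0<p_0'-\delta\le b_0$, the vector $p+ty$ lies in the old core for small $t>0$.

In the MRC version, minimality of the two revenues gives $y(W)\ge0$ and $y(W)\le0$. Both perturbations then stay in the respective MRCs. In either version, optimality of $p$ and $p'$ now gives $\sum_if'(x_i)y_i\ge0\ge\sum_if'(x_i')y_i$.
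\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Scale $f$ so that $1\le f''\le\rho$. Assume $d_0>\delta$, and put $u=d/\delta$ and $\lambda=\rho/(1+\sqrt\rho)$. Apply Lemma~\ref{lem:exchange} with $y=d$. By \eqref{eq:e}, the mean value theorem and $u(W)=0$, there are $h_i\in[1,\rho]$ with
\[
\sum_iE_i\le0,\qquad E_i=h_i\,(u_i+e_i/\delta)\,u_i-\lambda u_i .
\]
If $u_i\ge0$, then
\[
E_i\ge u_i^2-\lambda u_i=(u_i-\lambda/2)^2-\lambda^2/4 .
\]
If $u_i=-s<0$, then $E_i\ge h_i(s^2-s)+\lambda s$. This is positive for $s\ge1$, and for $s<1$ it is at least
\[
\rho s^2-(\rho-\lambda)s\ge-\frac{(\rho-\lambda)^2}{4\rho}=-\frac{\lambda^2}4 .
\]
Summing over $i$ gives $(u_0-\lambda/2)^2\le w\lambda^2/4$, so $u_0\le\lambda(1+\sqrt w)/2$. The quadratic rule has $\rho=1$ and $\lambda=\frac12$. The last assertion follows from Proposition~\ref{prop:ring}.
\end{proof}

\section{The MID for General Distances}\label{sec:general}
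Two questions remain: whether giving up symmetry helps, and whether other symmetric distances do as well as the Euclidean one. Both are addressed with markets whose MRC is a segment of prescribed direction.

\subsection{Asymmetric distances and the MID}
\begin{prop}\label{prop:regular}
Let $w\ge9$. Both versions of every regular distance satisfy
\[
\mu_w\ge\kappa_w-\frac1{8\sqrt w},
\]
and $\mu_w\ge\kappa_w$ if $w$ is a square.
\end{prop}

The displayed bound exceeds one for $w\ge10$, while $\kappa_9=1$. With Proposition~\ref{prop:upper}, this shows that some regular distance achieves the bound $\mu_w\le1$ of \cite{AH} if and only if $w\le9$.

Three lemmas prepare the proof. A nonzero $d\in\mathbb R^W$ is \emph{realized} by a nonempty family $\cS$ of subsets of $W$ if
\begin{itemize}
\item $\cS$ is closed under complementation;
\item each $S\in\cS$ contains at least two buyers other than zero;
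\item the solutions of the system $y(S)=0$, $S\in\cS$, are exactly the multiples of $d$.
\end{itemize}
Note that then $d(W)=0$. The first lemma generalizes the mechanism of the example in \cite[Table 2]{BWS}, where the MRC is a segment and one winner's bid moves another's Vickrey price.

\begin{lemma}\label{lem:segment}
Let $d$ be realized by $\cS$, let $x\in\mathbb R^W$ be positive, and let $Q\subseteq W-0$. There are $P,\epsilon,t_0>0$ and a market with winners $W$ such that, when $b_0$ is raised by any $\theta\in[0,\epsilon]$:

(a) the Vickrey vector is $P\one-x-\theta\one_Q$;

(b) every core vector satisfies $p(S)\ge P|S|$ for $S\in\cS$;

(c) the MRC lies on the line $\{P\one+td\}$ and contains the points with $|t|\le t_0$.
\end{lemma}
\begin{proof}
Choose $0<\epsilon<\min_ix_i$ and $P>U>\epsilon+\max_ix_i$. In Lemma~\ref{lem:market}, let buyer zero bid $P+\epsilon+\theta$ and let the other winners bid $P+U$. The losing bids are $P|S|$ for each $S\in\cS$, $P-x_i$ for $\{i\}$ if $i\notin Q$, and $2P+\epsilon-x_i$ for $\{0,i\}$ if $i\in Q$.

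In \eqref{eq:vS}, a bid for $S\in\cS$ contributes at most $P-U$, because $S-i$ contains a buyer other than zero. A bid for $\{0,i\}$ contributes less than $P-U$ to $v_0$, and $P-x_i-\theta$ to $v_i$. Since $x_i+\theta<U<P$ for all $i$, part (a) follows. Part (b) is immediate.

The vector $P\one$ meets the constraints from $\cS$ with equality, and the remaining constraints of Lemma~\ref{lem:market} strictly, even at $\theta=0$. So $P\one+td$ is in the core for $|t|\le t_0$, for some $t_0>0$ independent of $\theta$. Adding the constraints for $S$ and $W\setminus S$ shows that core vectors have $p(W)\ge wP$, with equality exactly when all constraints from $\cS$ are tight. This gives (c).
\end{proof}

\begin{lemma}\label{lem:slope}
Let $d,\cS,x,Q$ be as in Lemma~\ref{lem:segment}. Let $D$ be smooth, with $d^T\nabla D(x)=0$, and let $H=\nabla^2D(x)$. Then the MRC version of $D$ has
\begin{equation}\label{eq:slope}
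\mu_w\ge-\,d_0\,\frac{d^TH\one_Q}{d^THd}.
\end{equation}
The same holds for the core version if, for some $S_0\in\cS$, the coordinates of $\nabla D(x)$ are constant on $S_0$ and constant on $W\setminus S_0$.
\end{lemma}
\begin{proof}
By the implicit function theorem, the equation
\[
d^T\nabla D(x+\theta\one_Q+td)=0
\]
has a differentiable solution $t(\theta)$ near $\theta=0$, with $t(0)=0$ and $t'(0)=-d^TH\one_Q/d^THd$. In the market of Lemma~\ref{lem:segment}, strict convexity shows that the MRC version selects $p_\theta=P\one+t(\theta)d$ for small $\theta\ge0$. This proves \eqref{eq:slope}.

For the core version, let $g_\theta$ be the gradient of $D$ at the surcharges of $p_\theta$. It lies in $d^\perp$, which is spanned by the vectors $\one_S$, $S\in\cS$. By hypothesis, $g_0$ is a positive combination of $\one_{S_0}$ and $\one_{W\setminus S_0}$. It remains one after a small multiple of $\sum_{S\in\cS}\one_S=\frac12|\cS|\one$ is subtracted. Hence $g_0=\sum_S\lambda_S\one_S$ with every $\lambda_S>0$. A linear surjection is an open map, so $g_\theta$ also has such a representation for small $\theta$. By Lemma~\ref{lem:segment}(b), $g_\theta^T(p-p_\theta)\ge0$ for every core vector $p$. So the core version selects $p_\theta$ as well.
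\end{proof}

\begin{lemma}\label{lem:three}
Let $\alpha,\beta\ge1$ and $m,k\ge2$ be integers. Let $W$ be the disjoint union of $\{0\}$, $A$ and $B$, where $|A|=m+\beta k$ and $|B|=\alpha k$. Then the vector $d$ equal to $\alpha m$ at zero, $-\alpha$ on $A$, and $\beta$ on $B$ is realized by some family.
\end{lemma}
\begin{proof}
Take all sets made of $\beta$ members of $A$ and $\alpha$ members of $B$, one set made of zero and $m$ members of $A$, and the complements of these sets. Each contains at least two buyers other than zero and has $d(S)=0$. Exchanging one member in a set of the first kind shows that any solution $y$ is constant on $A$ and on $B$. Its value on $A$ then determines its values on $B$ and at zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Let $x$ be a positive vector at which $\nabla D$ is a multiple of $\one$, and let $H=\nabla^2D(x)$. Put $r=\sqrt w$, and let $m$ be the integer in $[r,r+2)$ with the parity of $w-1$. Since $r+2\le w-4$, we have $k=(w-1-m)/2\ge2$. Take $d$ from Lemma~\ref{lem:three} with $\alpha=\beta=1$, and let $Q=A$.

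The winners can be assigned to the positions of this construction, including that of buyer zero, in $w!$ ways. Lemma~\ref{lem:slope} applies at the same $x$ to each assignment and to both versions. Hence, for every permutation matrix $\Pi$,
\[
\mu_w\;d^T\Pi^TH\Pi\,d\ \ge\ -m\,d^T\Pi^TH\Pi\,\one_A .
\]
The sum of the matrices $\Pi^TH\Pi$ is positive definite and has the form $\gamma I+\gamma'\one\one^T$, so $\gamma>0$. Summing the inequalities and using $d^T\one=0$ gives
\begin{align*}
\mu_w\ge\frac{m|A|}{d^Td}&=\frac{m(m+r^2-1)}{2(m^2+r^2-1)}\\
&=\frac{1+r}4-\frac{(r-1)(m-r-1)^2}{4(m^2+r^2-1)} .
\end{align*}
The subtracted term is at most $(r-1)/(8r^2-4)<1/(8r)$. If $r$ is an integer, then $m=r+1$ and the term vanishes.
\end{proof}

\subsection{Separable distances and the MID}
The next result shows that the constant in Proposition~\ref{prop:upper} is sharp for each individual $f$.

\begin{prop}\label{prop:curv}
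Fix $f$ defining a separable distance with curvature ratio $\rho$. For its MRC version,
\[
\lim_{w\to\infty}\frac{\mu_w}{\sqrt w}=\frac{\rho}{2(1+\sqrt\rho)},
\]
where the right side is read as $\infty$ if $\rho=\infty$. The limit equals $\frac14$ only if the rule is the MRC quadratic rule.
\end{prop}
\begin{proof}
By Proposition~\ref{prop:upper}, only the lower bound is needed. Fix $\xi,\zeta>0$ such that $f''(\xi)/f''(\zeta)=s^2$ with $s>0$ rational. By continuity of $f''$, $s^2$ can be taken arbitrarily close to $\rho$, or arbitrarily large if $\rho=\infty$. Scale $f$ so that $f''(\zeta)=1$. We use Lemma~\ref{lem:three} with fixed $\alpha,\beta$, and Lemma~\ref{lem:slope} with $Q=A$. For every large $w$, choose $m=s\sqrt w+O(1)$ and $k$ such that $w=1+m+(\alpha+\beta)k$.

If $\rho<\infty$, take $\beta/\alpha=s$, so that $|A|\sim ws/(1+s)$. Let $x_i=\xi$ on $A$ and $x_i=\zeta$ elsewhere. Then raise one coordinate in $A$ or in $B$, if necessary, until $\sum_if'(x_i)d_i=0$. This is possible because $f'$ is unbounded and $d$ has opposite signs on $A$ and $B$. Since $f''$ is bounded, \eqref{eq:slope} gives
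\[
\mu_w\ge\frac{m\,(s^2|A|+O(1))}{m^2+s^2w+O(1)}\sim\frac{s^2}{2(1+s)}\sqrt w .
\]
Now let $s^2\to\rho$.

If $\rho=\infty$, take $\alpha=\beta=1$. Let $x_i=\zeta$ for buyer zero and for $m$ members of $A$, and $x_i=\xi$ elsewhere. The vector $d$ sums to zero on each of these two sets, so $\sum_if'(x_i)d_i=0$. Then \eqref{eq:slope} gives
\[
\mu_w\ge\frac{m(m+s^2k)}{m^2+m+2s^2k}\sim\frac s4\sqrt w,
\]
and $s$ is arbitrarily large.

Finally, the limit is strictly increasing in $\rho$, so it equals $\frac14$ only if $\rho=1$. Then $f$ is a quadratic polynomial, and its linear term contributes a constant on the MRC.
\end{proof}

\subsection{The $\ell_q$ norms and the MID}
For $f(t)=t^q$ with $q\ne2$, the curvature ratio is infinite, and the MID grows far faster than $\sqrt w$. Let $\chi(k)$ be the largest absolute value of an entry of $Z^{-1}$, over all invertible $k\times k$ matrices $Z$ with entries in $\{0,1\}$. Alon and Vu \cite{AV} proved that $\chi(k)=k^{(1/2+o(1))k}$.

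\begin{prop}\label{prop:lq}
Let $1<q<\infty$, $q\neq2$ and $w\ge6$. Both versions of the $\ell_q$ norm satisfy
\[
\tfrac12\chi(w-5)\le\mu_w\le w^{w/2+1},
\]
and hence $\mu_w=w^{(1/2+o(1))w}$. The lower bound also holds for every rule that minimizes the largest surcharge over the MRC, however it breaks ties.
\end{prop}

The lower bound exploits the fact that a weighted projection can have large norm when the weights are very unequal (see \cite{St}). Here the losing bids set the weights, through the Hessian. The upper bound adapts the decomposition argument used for proximity theorems in \cite{CGST,HS}.

\begin{proof}
\emph{Lower bound.} Let $Z$ attain $\chi=\chi(w-5)$. Index its columns by $w-5$ of the winners, so that $|(Z^{-1})_{0j}|=\chi$ for some $j$. Let $Z_r$ be the set of winners with a one in row $r$. Call the other winners $a_1,\dots,a_5$. Let $\cS$ consist of the sets
\begin{gather*}
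\{a_1,a_2\},\quad\{a_2,a_3\},\quad\{a_3,a_4\},\\
Z_j\cup\{a_1,a_3,a_4\},\qquad Z_r\cup\{a_3,a_4\}\ \ (r\ne j),
\end{gather*}
and their complements. Each member contains at least two of $a_1,\dots,a_5$.

Consider the equations $y(S)=0$, $S\in\cS$. The three pairs give $y_{a_1}=-y_{a_2}=y_{a_3}=-y_{a_4}$. The rows then say that, on the column indices, $y$ equals $-y_{a_1}$ times column $j$ of $Z^{-1}$. The complements add only $y(W)=0$, which determines $y_{a_5}$. So $\cS$ realizes a vector $d$ with $d_0=\chi$ and $\{d_{a_1},d_{a_2}\}=\{-1,1\}$.

Let $Q$ consist of whichever of $a_1,a_2$ has $d_i=-1$. Put $x_i=\tau>0$ on $S_0=\{a_1,a_2\}$ and $x_i=1$ elsewhere. Since $d(S_0)=d(W\setminus S_0)=0$, Lemma~\ref{lem:slope} applies to both versions and gives
\[
\mu_w\ge\frac{\chi\,\tau^{q-2}}{2\tau^{q-2}+\sum_{i\notin S_0}d_i^2}.
\]
Let $\tau\to\infty$ if $q>2$, and $\tau\to0$ if $q<2$. The right side tends to $\chi/2$.

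For the largest surcharge, use the market of Lemma~\ref{lem:segment} with $\tau=2$. At $P\one+td$, the two surcharges in $S_0$ are $2+\theta-t$ and $2+t$. The larger is at least $2+\theta/2$, with equality only at $t=\theta/2$. For small $\theta\ge0$, that point is in the MRC and its other surcharges are below $2$. It is therefore the unique minimizer, and $p_0=P+\chi\theta/2$.

\emph{Upper bound.} Now let $d$ be the price change in \eqref{eq:e}, and assume $d_0>\delta$. Consider the cone of vectors $y$ such that, for all $S\subseteq W$, $y(S)\ge0$ if $d(S)\ge0$ and $y(S)\le0$ if $d(S)\le0$. It lies in an orthant, so it is pointed. By Carath\'eodory's theorem, $d$ is a sum of at most $w$ nonzero vectors on its extreme rays. Each of them is a part of $d$.

Let $y$ be one of these vectors. It solves $w-1$ independent equations of the form $y(S)=0$. By Cramer's rule and Hadamard's inequality, it is a multiple of an integer vector with entries at most $w^{w/2}$ in absolute value. Suppose every nonzero $y_i$ had $|y_i|>\delta$. For those $i$, $d_i$ has the sign of $y_i$ and $|d_i|>\delta$, so by \eqref{eq:e} $x_i'-x_i$ is nonzero with the same sign. As $f'$ is strictly increasing, this contradicts \eqref{eq:mono}. Hence $0<|y_i|\le\delta$ for some $i$, and so $|y_0|\le w^{w/2}\delta$. Summing gives $d_0\le w^{w/2+1}\delta$.
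\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}
For single-parameter buyers and even squares $w\ge16$, the least worst-case MID of an equitable rule, or of a rule given by a regular distance, is exactly $(1+\sqrt w)/4$. The MRC quadratic rule attains it. Replacing the exponent two by any other $q\in(1,\infty)$ makes the growth superexponential.

The obstruction comes from the reference point, which moves with the winners' bids. Suppose the quadratic rule uses a reference point that ignores those bids, as in \cite{EK}. Then $e=0$ in \eqref{eq:e}, and the proof of Lemma~\ref{lem:exchange} shows that the MID is at most one.

All bounds here are worst-case statements with the other bids held fixed, and they say nothing directly about equilibrium bidding. The ring network moves a price by a third of its value, but the slopes in Section~\ref{sec:general} are established only on short intervals of bids. Distances that are neither symmetric nor regular, and weights that depend on the bids, remain open.

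\end{document}
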